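\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{procedure}{Procedure}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\overline{x}}
\newcommand{\xh}{\hat{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of an Unknown Radius in\\ Unconstrained Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lan, Ouyang and Zhang extended uniformly optimal bundle-level methods to unconstrained problems by guessing the distance $D$ to the solution set and doubling the guess. Their error bound holds only at the iterations where a guess is accepted. We ask how long a method must go without a guarantee while it learns the radius, and whether it can be optimal at every iteration afterwards. We give a deterministic method whose only inputs are a starting point and an arbitrary length $r_0$. After $\cO(\log(2+|\log(D/r_0)|))$ oracle calls, its error is within an absolute constant of the optimal bound at every call, simultaneously for nonsmooth, weakly smooth and smooth convex functions. We also prove that this initial delay is necessary, even for randomized methods. An unknown radius therefore costs an additive doubly logarithmic term and no multiplicative factor. This removes the doubly logarithmic factor from the best previous bound for Lipschitz functions, a factor which is known to be unavoidable for stochastic oracles.
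\end{abstract}

\section{Introduction}

Consider the convex programming (CP) problem
\begin{equation}\label{prob}
f^*:=\min_{x\in\R^n}f(x),
\end{equation}
where $f:\R^n\to\R$ is convex and attains its minimum. One call to the oracle at $x$ returns $f(x)$ and a subgradient $f'(x)$. We write $h(x,y):=f(x)+\ip{f'(x)}{y-x}$, and $B(x,R)$ denotes a closed Euclidean ball. Fix a starting point $\xb$, let $x^*$ be the minimizer nearest to it, and put $D^*:=\|\xb-x^*\|$. A triple $(D,\rho,M)$ with $D,M>0$ and $\rho\in[0,1]$ is called \emph{admissible} if $D\ge D^*$ and
\begin{equation}\label{holder}
f(y)-h(x,y)\le\frac{M}{1+\rho}\|y-x\|^{1+\rho},\qquad\forall x,y\in B(\xb,4D).
\end{equation}
For $D=D^*$ this is the local assumption of \cite{CLOZ}. When $D$ is known and the dimension is large, the best error that can be guaranteed after $N$ calls is of order
\begin{equation}\label{rate}
MD^{1+\rho}\,N^{-\frac{1+3\rho}{2}}.
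\end{equation}
We study methods that know none of $D$, $\rho$, $M$ and $N$, and that are not given a target accuracy. They receive only a guess $r_0>0$ of $D$. We first recall what is known in this setting.

\subsection{Level methods and the guess and check procedure}

The bundle-level method is due to Lemar\'echal, Nemirovskii and Nesterov \cite{LNN}. Lan \cite{Lan} accelerated it and obtained \eqref{rate} on compact sets without using $\rho$ or $M$. Chen, Lan, Ouyang and Zhang \cite{CLOZ} simplified Lan's method on balls, calling the result the fast accelerated prox-level (FAPL) method, and applied it to \eqref{prob}. Their Algorithm~1 starts from $r_0\le D^*$ and solves the problems on $B(\xb,r)$ and $B(\xb,2r)$ to a tolerance $\Delta$. If the two values differ by more than $\Delta$, it doubles $r$. Otherwise it outputs a point and halves $\Delta$.

By \cite[Theorem 2.2]{CLOZ}, each output satisfies a bound of order \eqref{rate}, with $N$ the number of calls made so far. The theorem does not say when the outputs occur. Since $\Delta$ is frozen during the expansions, the estimate for the work preceding the first output is already quadratic in $D^*/r_0$ when $\rho=0$. The authors note that the expansions carry no efficiency estimate, and they regard this as a reasonable price for finding $D^*$. This suggests the question of the present paper.

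\begin{quote}
\emph{How many calls must be spent without an efficiency estimate, and can \eqref{rate} hold at every later call with a constant independent of $D/r_0$?}
\end{quote}

\subsection{Distance-adaptive methods}

If $f$ is known to be smooth, accelerated gradient methods with backtracking do not need $D$. If a target accuracy is given, neither does Nesterov's universal method \cite{Nes15}. However, choosing the target that yields \eqref{rate} for a given $N$ requires the unknown parameters. The parameters can also be avoided by exact subspace minimization \cite{DT}, but this is a stronger oracle.

For Lipschitz functions, D-Adaptation \cite{DM} attains the rate $MD/\sqrt N$ asymptotically. Its nonasymptotic bound is multiplied by a power of $\log(D/r_0)$, as are the bounds of the related methods in \cite{IHC,MD} and of their accelerated and universal variants \cite{KIHC,MRVS}. The best nonasymptotic bound known to us is that of Carmon and Hinder \cite{CH22}, who bisect on the logarithm of the stepsize and obtain an error of order
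\begin{equation}\label{CH}
MD\sqrt{\log\log(D/r_0)/N}.
\end{equation}
They later proved that a doubly logarithmic factor is unavoidable for stochastic oracles \cite{CH24}. For exact oracles, Mishchenko and Defazio \cite{MD} gave a doubly logarithmic lower bound for deterministic methods. In their example $D/r_0$ grows with $N$, so it does not distinguish a multiplicative loss from an initial delay.

Level methods centered at the current best point go back to \cite{BKL}. They have recently been used to adapt to unknown growth and smoothness \cite{LZ,JTZ}. Our gap reduction procedure has the same certify-or-improve form as the subroutine in \cite{JTZ}.

\subsection{Contribution of this paper}

Define
\begin{equation}\label{defL}
\cL(D):=\log_2\bigl(2+|\log_2(D/r_0)|\bigr).
\end{equation}
Our main result, Theorem~\ref{thmMain}, gives a single deterministic method and an absolute constant $C$ such that the best of its first $N$ query points, $x_N$, satisfies
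\[
f(x_N)-f^*\le C\,MD^{1+\rho}N^{-\frac{1+3\rho}{2}}
\qquad\text{for all admissible }(D,\rho,M)\text{ and all }N\ge C\cL(D).
\]
The guess $r_0$ may be too small or too large. The work has three parts.

First, we modify the FAPL gap reduction procedure so that its ball can expand without discarding the localizer. Each expansion then costs one additional iteration instead of a restart. This already gives a simple method in which $D/r_0$ appears only in an additive logarithmic term.

Second, we replace most of the expansions by a bisection on the logarithm of the radius. In \cite{CH22} every bisection step is a complete run of a subgradient method, which is the source of the factor in \eqref{CH}. We make each step with a single oracle call. Such a step can be wrong, and we bound the \emph{total} time lost to wrong steps by the cost of one run.

Third, we prove that a delay of order $\cL(D)$ is necessary for every $\rho$, even with randomization. It follows that reaching the error $\eta MD^{1+\rho}$ for an unknown $D\in[r_0,\Lambda r_0]$ has deterministic oracle complexity
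\[
\Theta\bigl(\eta^{-\frac{2}{1+3\rho}}+\log\log\Lambda\bigr).
\]

These are results on oracle complexity in exact arithmetic. Our constants are explicit but very large, and we make no claim about practical performance.

\subsection{Organization of the paper}

Section~\ref{secEAPL} presents the level method with an expanding ball, and Section~\ref{secSearch} the search for the radius. They are combined in Section~\ref{secMain}. Section~\ref{secLower} contains the lower bound.

\section{A prox-level method with an expanding ball}\label{secEAPL}

In this section we solve \eqref{prob} when a radius $r\le D/2$ is available. Throughout Sections~\ref{secEAPL}--\ref{secMain}, $(D,\rho,M)$ is a fixed admissible triple that is used only in the analysis. All methods stop if the oracle returns a zero subgradient, since a minimizer has then been found. We put $g_0:=f'(\xb)$ and $\gamma:=\|g_0\|>0$.

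\begin{lemma}\label{lemBasic}
We have $f(\xb)-f^*\le\gamma D$ and $\gamma\le2MD^\rho$. Moreover, if $0<t\le D$ and $\|y-\xb\|\le t$, then $\|f'(y)-g_0\|\le2Mt^\rho$.
\end{lemma}

\begin{proof}
The first inequality follows from $f^*\ge h(\xb,x^*)$. Since $2^{1+\rho}\le2(1+\rho)$, condition \eqref{holder} gives
\[
f(\xb)-\gamma D\le f^*\le f(\xb-2Dg_0/\gamma)\le f(\xb)-2\gamma D+2MD^{1+\rho},
\]
which is the second. Finally, for any unit vector $e$,
\[
h(y,y+te)\le f(y+te)\le h(\xb,y+te)+2Mt^{1+\rho}.
\]
As $f(y)\ge h(\xb,y)$, this implies $t\ip{f'(y)-g_0}{e}\le2Mt^{1+\rho}$.
\end{proof}

\subsection{The expanding gap reduction procedure}

The procedure receives a center $\xh$, a slope $\sigma>0$ and an initial radius $r$. On the ball of radius $R$ it uses the level $f(\xh)-\sigma R$ and the scaled variable $w=(x-\xh)/R$.

\begin{procedure}[$x^+=\mathcal{G}(\xh,\sigma,r)$]\label{procG}\leavevmode
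\begin{enumerate}[1.,start=0]
\item Set $j=1$, $R_1=r$, $k=1$, $w=0$ and $x^u=\xh$.
\item Update the cutting plane model: set $\alpha_k=2/(k+1)$ and
\begin{align*}
x^l&=(1-\alpha_k)x^u+\alpha_k(\xh+R_jw),\\
Q&=\{z\in\R^n:\ \ip{w}{z-w}\ge0,\ \ h(x^l,\xh+R_jz)\le f(\xh)-\sigma R_j\}.
\end{align*}
\item If $Q\cap B(0,1)=\emptyset$, \textbf{terminate}, with $x^+=p_{j-2}$ if $j\ge3$ and $x^+=\xh$ otherwise. If not, replace $w$ by the point of least norm in $Q$.
\item Replace $x^u$ by $(1-\alpha_k)x^u+\alpha_k(\xh+R_jw)$.
\item If $f(x^u)\le f(\xh)-\frac34\sigma R_j$, \textbf{expand}: set $p_j=x^u$ and $R_{j+1}=\frac43R_j$, increase $j$ by one, and set $k=1$. Otherwise increase $k$ by one. Go to step 1.
\end{enumerate}
\end{procedure}

An iteration makes at most two oracle calls and one projection onto the intersection of two half-spaces. For a fixed $j$, it is essentially the iteration of \cite[Procedure 1]{CLOZ} with the smallest memory. Two features are different. The vector $w$ is kept at an expansion, so all radii share one bound on its total movement. Also, the output is the \emph{second to last} point $p_j$. The last one proves that the level used for the output was at least $f^*$, which keeps the center from drifting away from $x^*$.

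\begin{lemma}\label{lemNested}
Let $E_j:=\{z: f(\xh+R_jz)\le f(\xh)-\sigma R_j\}$. The following hold for Procedure~\ref{procG}.
\begin{enumerate}[a)]
\item While the radius is $R_j$, we have $E_j\subseteq Q$ and $\ip{w}{z-w}\ge0$ for all $z\in E_j$.
\item The squared lengths of all the moves of $w$, over all radii, sum to at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality in a) is trivial for $w=0$. If it holds before step 1, then $E_j\subseteq Q$, because $h(x^l,\cdot)\le f$. The point $w^+$ of least norm in $Q$ satisfies $\ip{w^+}{z-w^+}\ge0$ on $Q$, so the inequality is preserved by step 2. It is also preserved by an expansion. Indeed, $[f(\xh+Rz)-f(\xh)]/R$ is nondecreasing in $R$ by convexity, so $E_{j+1}\subseteq E_j$.

Since $w^+\in Q$, we have $\|w^+\|^2\ge\|w\|^2+\|w^+-w\|^2$. Summing and using $\|w^+\|\le1$ proves b).
\end{proof}

\begin{proposition}\label{propG}
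Suppose that $\|\xh-x^*\|\le D$, $f(\xh)-f^*\le\frac98\sigma D$ and $r\le D/2$. Then Procedure~\ref{procG} terminates. If $R_J$ is its last radius, the following hold.
\begin{enumerate}[a)]
\item $R_J\le2D$, and the number of iterations is at most $J+256\,(MD^\rho/\sigma)^{\frac2{1+3\rho}}$.
\item $\|x^+-x^*\|\le D$ and $f(x^+)-f^*\le\sigma D$.
\end{enumerate}
\end{proposition}

\begin{proof}
An expansion from $R_j$ implies $\frac34\sigma R_j\le f(\xh)-f^*\le\frac98\sigma D$, and hence $R_{j+1}\le2D$. So there are finitely many radii. All points $x^l$ and $x^u$ lie in $B(\xh,2D)\subseteq B(\xb,4D)$, where \eqref{holder} applies.

Fix $j$ and let $l:=f(\xh)-\sigma R_j$. Let $x^u_k$ be the point $x^u$ after the $k$th iteration at this radius, and let $d_k$ be the length of the move of $w$ in that iteration. We follow the estimate of \cite{Lan}. We have $\|x_k^u-x^l\|=\alpha_kR_jd_k$ and $h(x^l,x_k^u)\le(1-\alpha_k)f(x^u_{k-1})+\alpha_kl$. Thus
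\[
f(x_k^u)-l\le(1-\alpha_k)\bigl(f(x_{k-1}^u)-l\bigr)+M(\alpha_kR_jd_k)^{1+\rho}.
\]
Multiply by $A_k:=k(k+1)/2$. Since $A_k(1-\alpha_k)=A_{k-1}$, $A_0=0$ and $A_k\alpha_k^{1+\rho}\le2k^{1-\rho}$, summation and H\"older's inequality give
\begin{equation}\label{inner}
f(x_k^u)-l\le\frac{4MR_j^{1+\rho}}{k^{1+\rho}}\sum_{i\le k}d_i^{1+\rho}
\le4MR_j^{1+\rho}\,V_j^{\frac{1+\rho}2}\,k^{-\frac{1+3\rho}2},
\end{equation}
where $V_j$ is the sum of all $d_i^2$ at radius $R_j$. If iteration $k$ neither terminates nor expands, the left-hand side exceeds $\sigma R_j/4$. The number $k_j$ of iterations at this radius is therefore finite, and
\[
k_j-1\le(16M/\sigma)^{\frac2{1+3\rho}}\,R_j^{\frac{2\rho}{1+3\rho}}\,V_j^{\frac{1+\rho}{1+3\rho}}.
\]
The last two exponents add up to $1$. Moreover $\sum_jR_j\le4R_J\le8D$, and $\sum_jV_j\le1$ by Lemma~\ref{lemNested}. A second use of H\"older's inequality yields
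\[
\sum_{j\le J}k_j\le J+\bigl(16M(8D)^\rho/\sigma\bigr)^{\frac2{1+3\rho}}\le J+256\,(MD^\rho/\sigma)^{\frac2{1+3\rho}},
\]
which proves a).

We turn to b). The first claim is trivial if $J\le2$. If $J\ge3$, then
\[
f^*\le f(p_{J-1})\le f(\xh)-\tfrac34\sigma R_{J-1}=f(\xh)-\sigma R_{J-2},
\]
so $z^*:=(x^*-\xh)/R_{J-2}$ belongs to $E_{J-2}$. By Lemma~\ref{lemNested}, every $w$ generated at this radius satisfies $\ip{w}{z^*-w}\ge0$, and hence $\|w-z^*\|\le\|z^*\|$. The point $p_{J-2}$ is a convex combination of the corresponding points $\xh+R_{J-2}w$. Therefore $\|x^+-x^*\|\le\|\xh-x^*\|\le D$.

For the second claim, suppose first that $R_J\le D$. At termination $E_J\cap B(0,1)=\emptyset$, so $z:=(x^*-\xh)/D\notin E_J$. By convexity,
\[
f(\xh)-\sigma R_J<f(\xh+R_Jz)\le f(\xh)-\frac{R_J}{D}\bigl(f(\xh)-f^*\bigr).
\]
Thus $f(x^+)-f^*\le f(\xh)-f^*<\sigma D$. Suppose next that $R_J>D$. Then $J\ge3$, because $r\le D/2$, and
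\[
f(x^+)-f^*\le\tfrac98\sigma D-\tfrac34\sigma R_{J-2}\le\bigl(\tfrac98-\tfrac{27}{64}\bigr)\sigma D\le\sigma D. \qedhere
\]
\end{proof}

\subsection{The EAPL method}

The expanding accelerated prox-level (EAPL) method calls Procedure~\ref{procG} with geometrically decreasing slopes. Each call is a \emph{phase}.

\begin{algorithm}[The EAPL method with initial radius $r$]\label{algEAPL}
Set $\xh_0=\xb$ and $\sigma_0=\gamma$. For $s=1,2,\ldots$, set $\sigma_s=\frac89\sigma_{s-1}$ and $\xh_s=\mathcal{G}(\xh_{s-1},\sigma_s,r)$.
\end{algorithm}

\begin{theorem}\label{thmEAPL}
Let $r\le D/2$, and let $J_s$ be the number of radii used in phase $s$. Then $J_s\le1+\log_{4/3}(2D/r)$, and the following hold for every $S\ge0$.
\begin{enumerate}[a)]
\item $f(\xh_S)-f^*\le\sigma_SD$.
\item The first $S$ phases take at most $\sum_{s\le S}J_s+4608\,(MD^\rho/\sigma_S)^{\frac2{1+3\rho}}$ iterations.
\end{enumerate}
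\end{theorem}

\begin{proof}
The inequalities $\|\xh_s-x^*\|\le D$ and $f(\xh_s)-f^*\le\sigma_sD$ hold for $s=0$ by Lemma~\ref{lemBasic}. Proposition~\ref{propG} carries them from $s-1$ to $s$ and gives the bound on $J_s$. For b), sum the bounds in Proposition~\ref{propG}a), using $2/(1+3\rho)\ge1/2$ and $\sum_{i\ge0}(8/9)^{i/2}\le18$.
\end{proof}

In particular, with $\kappa:=MD^{1+\rho}/\epsilon\ge2$, the EAPL method finds an $\epsilon$-solution within
\[
\cO\bigl(\kappa^{\frac2{1+3\rho}}+\log\kappa\,\log(D/r)\bigr)
\]
calls. The leading term is free of $r$. It remains to supply an $r$ for which the second term is negligible.

\section{Searching for the radius}\label{secSearch}

We do not need to estimate $D$ itself. The EAPL method expands only while $f$ keeps decreasing at a rate comparable to $\sigma_s$. It therefore suffices to estimate how far such a decrease continues, and an error polynomial in the number of calls is acceptable.

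\subsection{The radius search procedure}

The procedure has an integer parameter $m\ge1$. It runs for $K:=2^{18}m$ rounds and searches among the lengths
\[
\tau_j:=2^{\,j-2^{m-1}}r_0,\qquad j=0,1,\ldots,2^m.
\]
A \emph{probe} with index $j$ and direction $v$ computes $g=f'(\xb+\tau_jv)$. The probe is \emph{positive} if $\ip gv\le-\gamma/2$, and \emph{negative} otherwise. A positive probe gives $f(\xb)\ge f(\xb+\tau_jv)+\tau_j\gamma/2$. Hence, by Lemma~\ref{lemBasic},
\begin{equation}\label{positive}
\text{a positive probe with index }j\text{ implies }\tau_j\le2D.
\end{equation}
A negative probe is ambiguous: either $\tau_j$ is too long or $v$ is a poor direction. The bisection proceeds as if the first were true. Meanwhile the procedure improves the direction as if the second were true, and it backtracks when a later probe shows that the length was not too long.

Directions are stored in \emph{records} $(v,c,j)$. The \emph{credit} $c$ measures how much $v$ has been corrected, and the \emph{label} $j$ is the largest index of a probe used in its history. We keep one current record for each \emph{tier} $i\ge1$ with $L_i:=2^{14}4^i\le K$. The record of tier $i$ is replaced every $L_i$ rounds. We write $(\cdot)_+:=\max\{\cdot,0\}$.

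\begin{procedure}[$r=\mathcal{R}(m)$]\label{procR}
Set $a=0$ and $q_i=0$ for every tier $i$. Create a stack containing $2^m$, and an archive containing the record $(v^0,0,0)$, where $v^0:=-g_0/\gamma$. In each round $t=1,\ldots,K$, do the following.
\begin{enumerate}[1.]
\item Restart: for every tier $i$ such that $L_i$ divides $t-1$, let $(v_i,c_i,j_i)$ be a copy of an archived record of largest credit among those with label at most $a$.
\item Choose the direction: let $Z=\sum_i4^{-i}q_i$ and $I=\{i:4^{-i}q_i^2>Z\}$. Let $\pi$ be the probability vector supported on $I$ with $\pi_i$ proportional to $4^{-i}q_i$. If $I$ is empty, put all the mass on tier $1$. Set $v=\sum_i\pi_iv_i$.
\item Backtrack: let $b$ be the top of the stack, and probe $(b,v)$. If the probe is positive, set $a=b$, remove $b$ from the stack and repeat this step; if the stack has become empty, end the rounds instead. If the probe is negative, let $g$ be its subgradient.
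\item Correct the directions: for every tier $i$, let $e_i=(3+4\ip g{v_i}/\gamma)_+$. If $e_i>0$, project $v_i$ onto $\{z:\ip gz\le-\gamma\}$ and then onto $B(0,K^2)$. In either case set
\[
c_i\leftarrow c_i+e_i,\qquad j_i\leftarrow\max\{j_i,b\},\qquad q_i\leftarrow(q_i-e_i)_++\tfrac14,
\]
and add $(v_i,c_i,j_i)$ to the archive.
\item Bisect: if $b-a\ge2$, probe $((a+b)/2,v)$. If the probe is positive, set $a=(a+b)/2$. Otherwise put $(a+b)/2$ on the stack.
\end{enumerate}
Return $r=\tau_a/4$.
\end{procedure}

We record three properties of Procedure~\ref{procR}. First, $a$ never decreases, and the entries of the stack divide $[a,2^m]$ into dyadic intervals, of which $[a,b]$ is the leftmost. Steps 3 and 5 only delete or halve the leftmost interval. Second, a round has at most one negative probe in step 3 and at most one probe in step 5, and at most $K$ entries are ever removed from the stack. So there are at most $3K$ oracle calls. Third, $g$ comes from a negative probe, so
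\begin{equation}\label{service}
\sum_i\pi_ie_i\ge3+4\ip gv/\gamma>1.
\end{equation}

The ingredients have known origins. Backtracking is standard in searching with unreliable answers \cite{RMKWS,FRPU}. Step 4 is the relaxation method for linear inequalities \cite{Agmon}. Restarts on geometrically growing blocks are used in adaptive online learning \cite{DGS}. Step 2 is a truncated form of the max-weight rule for queues \cite{TE}.

\subsection{Analysis of the search}

We do not know how long the search will remain on a wrong branch, so we need every tier to earn credit at a constant rate. Serving the tiers in turn would lose a factor of order $\log K$. The next lemma shows that step 2 loses only a constant.

A \emph{block} of tier $i$ is a set of $L_i$ consecutive rounds that begins with a restart of that tier. Its \emph{gain} is the sum of $e_i$ over these rounds. The block is \emph{poor} if its gain is less than $L_i/8$.

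\begin{lemma}\label{lemQueue}
If all $K$ rounds are completed, then the total length of the poor blocks, over all tiers, is at most $K/32$.
\end{lemma}

\begin{proof}
Consider one round, with $q_i$ denoting the values at its start. Put $Z_I:=\sum_{i\in I}4^{-i}q_i$. For $i\notin I$ we have $4^{-i}q_i\le2^{-i}\sqrt Z$, so $Z_I\ge Z-\sqrt Z$. We claim that
\begin{equation}\label{drain}
\sum_i4^{-i}q_i\min\{e_i,q_i\}\ge Z_I.
\end{equation}
This is trivial if $I$ is empty. If $e_i\ge q_i$ for some $i\in I$, that term alone exceeds $Z\ge Z_I$. Otherwise the terms with $i\in I$ add up to $Z_I\sum_i\pi_ie_i$, and \eqref{service} applies.

The new value of $q_i^2$ is at most $q_i^2-q_i\min\{e_i,q_i\}+q_i/2+1/16$. By \eqref{drain}, the quantity $\Phi:=\sum_i4^{-i}q_i^2$ therefore increases in this round by at most
\[
-(Z-\sqrt Z)+\frac Z2+\frac1{48}\le-\frac Z4+\frac{49}{48},
\]
where we used $\sqrt Z\le Z/4+1$. Since $\Phi$ starts at zero and is nonnegative, the sum of $Z$ over all rounds is at most $5K$.

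Now take a poor block of tier $i$. After $k$ of its rounds, $q_i\ge k/4-L_i/8$. Hence $q_i\ge L_i/16$ at the start of each of its last $L_i/4$ rounds. Over this block, tier $i$ contributes at least $4^{-i}L_i^2/64=256L_i$ to the sum of $Z$. The total length of the poor blocks is thus at most $5K/256\le K/32$.
\end{proof}

We next define the quantity that the procedure estimates. Let
\begin{equation}\label{defW}
\lambda:=2^{10}MD^\rho K^{-\frac{1+3\rho}2},\qquad
\cS:=\{x:f(x)\le f(\xb)-\lambda\|x-\xb\|\},\qquad
W:=\max_{x\in\cS}\|x-\xb\|.
\end{equation}
The set $\cS$ is compact and contains $\xb$. By Lemma~\ref{lemBasic},
\begin{equation}\label{crude}
\gamma/\lambda\le2^{-9}K^2\qquad\text{and}\qquad W\le\gamma D/\lambda\le K^2D.
\end{equation}
Call an index $j$ \emph{small} if $\tau_j\le W/K^6$. The subgradients obtained at small indices have a common descent direction, and this limits the credit they can produce.

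\begin{lemma}\label{lemCredit}
Every record with a small label has credit less than $K/256$.
\end{lemma}

\begin{proof}
We may assume that a small index exists, so that $W>0$. All directions have norm at most $K^2$. By \eqref{crude}, a probe with a small index is therefore made at a point $y$ with $\|y-\xb\|\le W/K^4\le DK^{-3/2}$. By Lemma~\ref{lemBasic}, its subgradient $g$ satisfies
\[
\|g-g_0\|\le G:=2MD^\rho K^{-3\rho/2}=2^{-9}\lambda\sqrt K.
\]
Choose $x^\dagger\in\cS$ with $\|x^\dagger-\xb\|=W$. Using $f(y)\ge h(\xb,y)$, we obtain
\[
\ip g{x^\dagger-\xb}\le f(x^\dagger)-f(y)+\ip g{y-\xb}
\le-\lambda W+\ip{g-g_0}{y-\xb}\le-\lambda W/2.
\]
The same bound holds for $g_0$. Thus $v^*:=2\gamma(x^\dagger-\xb)/(\lambda W)$ satisfies $\ip g{v^*}\le-\gamma$ for all these subgradients, and $\|v^*\|=2\gamma/\lambda\le K^2$. Since $\ip{v^0}{v^*}\ge1=\|v^0\|^2$, we also have $\|v^0-v^*\|\le\|v^*\|$.

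A record with a small label arises from $(v^0,0,0)$ by a sequence of updates in step 4, all of which use such subgradients. If $G\le\gamma/4$, then $\ip g{v^0}\le-3\gamma/4$ for each of them. The direction then never changes, and the credit is zero.

If $G>\gamma/4$, then $\|g\|\le5G$. In an update with $e_i>0$, the first projection moves $v_i$ by $\gamma(e_i+1)/(4\|g\|)$, and the square of this length is at least $\gamma^2e_i/(100G^2)$. The half-space contains $v^*$, so $\|v_i-v^*\|^2$ decreases by at least that amount. The second projection does not increase it. Hence the credit is at most
\[
\frac{100G^2}{\gamma^2}\|v^*\|^2=\frac{400G^2}{\lambda^2}=\frac{400K}{2^{18}}<\frac K{256}.\qedhere
\]
\end{proof}

\begin{proposition}\label{propR}
If $m\ge1+\cL(D)$, then the output of Procedure~\ref{procR} satisfies $r\le D/2$ and $W\le8K^6r$.
\end{proposition}

\begin{proof}
The assumption gives $\tau_0\le D/4$ and $\tau_{2^m}\ge4D$. By \eqref{positive}, the entry $2^m$ is never removed from the stack, so all rounds are completed. Also $\tau_a\le2D$ at all times, which gives $r\le D/2$.

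If the final index $a+1$ is not small, then $W/K^6<\tau_{a+1}=8r$, as required. Suppose that it is small, and let $j^*$ be the largest small index. Then $a<j^*$ throughout the procedure, and $j^*<2^m$ by \eqref{crude}. We derive a contradiction with Lemma~\ref{lemCredit}.

Call a round \emph{high} if $b>j^*$ in its step 4, and \emph{low} otherwise. In a high round $a<j^*<b$, so step 5 halves the interval of the partition that contains $[j^*,j^*+1]$. Hence there are at most $m$ high rounds. The first round is high, so each maximal run of consecutive low rounds directly follows a high round. The high rounds and the runs of length less than $2L_1=2^{17}$ thus occupy at most $2^{17}m=K/2$ rounds.

Consider any other run, of length $\ell$, and take the largest $i$ with $2L_i\le\ell$. The run contains a block of tier $i$, and $L_i>\ell/8$. Choose one such block in each of these runs, and list the chosen blocks in order of time as $P_1,\ldots,P_u$. Their total length is at least $K/16$. By Lemma~\ref{lemQueue}, those that are not poor have total length at least $K/32$. The gains of $P_1,\ldots,P_u$ therefore add up to at least $K/256$.

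It remains to show that these gains accumulate in one record. The record of $P_k$ starts with a label at most $a$ and is updated only in low rounds. So its label at the end of $P_k$ is small. If $k<u$, there is a high round between $P_k$ and $P_{k+1}$. After step 3 of that round, the stack has no entry at most $j^*$. Every index $b$ used in $P_k$ has therefore been removed, and its removal set $a=b$. From then on, the final record of $P_k$ has label at most $a$. By step 1, the record of $P_{k+1}$ starts with at least as much credit.

By induction, the final record of $P_u$ has a small label and credit at least $K/256$. This contradicts Lemma~\ref{lemCredit}.
\end{proof}

\section{Solving unconstrained CP problems from an arbitrary guess}\label{secMain}

We now alternate the radius search with the EAPL method and double the budget each time.

\begin{algorithm}[The EAPL method with radius search]\label{algMain}
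Call the oracle at $\xb$. For $m=1,2,4,\ldots$, set $K=2^{18}m$ and perform the following \emph{epoch}.
\begin{enumerate}[1.]
\item Compute $r=\mathcal{R}(m)$ by Procedure~\ref{procR}.
\item Run Algorithm~\ref{algEAPL} with initial radius $r$ for $145K$ iterations of Procedure~\ref{procG} in total.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thmMain}
Let $x_N$ be a point of least value among the first $N$ query points of Algorithm~\ref{algMain}. For every admissible triple $(D,\rho,M)$ and every $N\ge2^{30}\cL(D)$,
\[
f(x_N)-f^*\le2^{32}\,MD^{1+\rho}N^{-\frac{1+3\rho}2}.
\]
\end{theorem}

\begin{proof}
We first analyze one epoch with $m\ge1+\cL(D)$, using the notation \eqref{defW}. By Proposition~\ref{propR}, $r\le D/2$, so Theorem~\ref{thmEAPL} applies. Let $S\ge0$ be the number of indices $s\ge1$ with $\sigma_s\ge4\lambda/3$. Then $\sigma_S<3\lambda/2$, and \eqref{crude} gives $S\le\log_{9/8}K^2\le12\log_2K$.

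We claim that all centers and all points $p_j$ in the first $S$ phases belong to $\cS$. This is true of $\xh_0=\xb$. If $\xh\in\cS$ is the center of one of these phases, then each of its points $p_j$ satisfies
\begin{equation}\label{descent}
f(p_j)\le f(\xh)-\lambda R_j\le f(\xb)-\lambda\|\xh-\xb\|-\lambda\|p_j-\xh\|,
\end{equation}
and so $p_j\in\cS$. The next center is $\xh$ or one of the $p_j$, which proves the claim.

By \eqref{descent} and the claim, an expansion from $R_j$ implies $\lambda R_j\le f(\xb)-f(p_j)\le\gamma W$. In view of \eqref{crude} and Proposition~\ref{propR}, this gives $R_j\le K^8r$. Since $K\ge2^{18}$,
\[
J_s\le2+\log_{4/3}K^8\le20\log_2K\qquad(1\le s\le S).
\]
If $S\ge1$, then $\sigma_S\ge\lambda$ and hence $(MD^\rho/\sigma_S)^{2/(1+3\rho)}\le K/32$. By Theorem~\ref{thmEAPL}b), the first $S$ phases take at most
\[
240(\log_2K)^2+144K\le145K
\]
iterations. They are therefore completed within the epoch. The point $\xh_S$ has been queried, and
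\begin{equation}\label{epoch}
f(\xh_S)-f^*\le\tfrac32\lambda D=1536\,MD^{1+\rho}K^{-\frac{1+3\rho}2}.
\end{equation}

Every epoch makes at most $3K+290K$ calls. So the epoch with parameter $K$ ends within the first $600K$ calls of the algorithm. Given $N\ge2^{30}\cL(D)$, take the last epoch with $600K\le N$; it exists because $\cL(D)\ge1$. Then $K>N/1200$, and $m=2^{-18}K>2\cL(D)\ge1+\cL(D)$. The theorem follows from \eqref{epoch} and $1536\cdot1200^2<2^{32}$.
\end{proof}

The radius search, and the epochs in which $m$ is still too small, may query points far outside $B(\xb,4D)$. The proof uses only convexity at those points. Thus the local assumption of \cite{CLOZ} suffices, with the same ball.

\section{Lower complexity bounds}\label{secLower}

In this section we show that the delay in Theorem~\ref{thmMain} has the right order. The proof reduces the problem to guessing a binary string, as in \cite{BGP}, but on a logarithmic scale. It extends the doubly logarithmic bound of \cite{MD} to all $\rho$ and to randomized methods.

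\begin{theorem}\label{thmLower}
Let $N\ge1$, $\rho\in[0,1]$ and $\log_2\log_2\Lambda\ge8(N+1)$. For every randomized method that makes $N$ calls, there are a $1$-Lipschitz convex function $f:\R\to\R$ and an admissible triple $(D,\rho,M)$, with $r_0\le D^*\le D\le\Lambda r_0$ and $M=22D^{-\rho}$, such that the output $x$ satisfies
\[
f(x)-f^*\ge MD^{1+\rho}/176
\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}
Take $\xb=0$, $m=4(N+1)$, $\Gamma=16(m+1)$ and $s_p=4r_0\Gamma^{p-1}$ for $p\ge1$. Let $\nu(p)$ be the exponent of $2$ in $p$. For $1\le p\le2^m$ define
\[
\ell_p(x):=\frac{\nu(p)+1}{m+1}\,x-s_p.
\]
For $0\le j<2^m$, let $U_j$ be the set of integers $p\in(j,2^m]$ such that $\nu(p)>\nu(p')$ whenever $j<p'<p$. Its least element is $j+1$. The hard instances are the convex $1$-Lipschitz functions
\[
f_j(x):=\frac23\int_1^2F_j(tx)\,dt,\qquad F_j(x):=\max\Bigl\{-x,\ \max_{p\in U_j}\ell_p(x)\Bigr\}.
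\]
The slopes of the lines $\ell_p$ lie in $[1/(m+1),1]$ and increase along $U_j$ in steps of at least $1/(m+1)$. Consequently:
\begin{enumerate}[(i)]
\item $\ell_p(x)<-x$ for $x<s_p/2$;
\item if $p'<p$ both belong to $U_j$, then $\ell_p(x)>\ell_{p'}(x)$ for $x\ge(m+1)s_p$.
\end{enumerate}

We first check admissibility with $D:=s_{j+1}$. By (i), $f_j(x)=-x$ for $x\le D/4$. Since $\ell_{j+1}(x)>-x$ for $x\ge D$, the function $f_j$ is increasing there. Thus $r_0\le D/4\le D^*\le D$. Also $D\le r_0\Gamma^{2^m}\le\Lambda r_0$, because $\log_2\Gamma\le2^m$. For $x>0$,
\[
f_j'(x)=\frac2{3x^2}\int_x^{2x}uF_j'(u)\,du,
\]
so $|f_j''(x)|\le16/(3x)$ almost everywhere. Hence $f_j'$ is $(22/D)$-Lipschitz on $\R$. As $|f_j'|\le1$, we obtain $|f_j'(x)-f_j'(y)|\le22(|x-y|/D)^\rho$, which implies \eqref{holder}.

Partition $\R$ into the cells $C_k:=[s_{k+1}/8,s_{k+2}/8)$ for $0\le k<2^m$, extending the first to $-\infty$ and the last to $+\infty$. To the left of $C_j$ we have $f_j>-D/8$. To its right, $x\ge2(m+1)D$, and so $f_j>0$. Since $f_j(D/4)=-D/4$, every point outside $C_j$ has error at least $D/8=MD^{1+\rho}/176$.

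Now consider a query $x\in C_k$. By (i) and (ii), the only lines $\ell_p$ that can affect $f_j$ near $x$ are the one with the largest $p\le k$ in $U_j$, and $\ell_{k+1}$ if $k+1\in U_j$. These lines are determined by $k$ and the length of the common prefix of the $m$-bit expansions of $j$ and $k$. Indeed, that length tells us which of three cases holds. If $j>k$, neither line is present. If $j=k$, only $\ell_{k+1}$ is present. If $j<k$, the largest $p\le k$ in $U_j$ is the common prefix followed by $10\cdots0$, and $k+1\in U_j$ exactly when $\nu(k+1)>\nu(p)$.

We may therefore let the oracle return this prefix length instead. Choose $j$ uniformly at random, and count the output as one more query. At any time the method knows a prefix of $j$, and the remaining bits are independent and uniform. A query reveals new bits only up to its first mismatch, hence at most two in expectation. If the output lies in $C_j$, then all $m$ bits have been revealed. By Markov's inequality, this has probability at most $2(N+1)/m=1/2$. The same bound then holds for some fixed $j$.
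\end{proof}

For $\rho=0$ all these instances have the same $M$, so the bound holds even when $M$ is known.

To state the resulting complexity, let $N_\rho(\eta,\Lambda)$ be the least positive integer $N$ with the following property. In every dimension, some deterministic method that is given $\xb,r_0,\rho,\eta,\Lambda$ and makes $N$ calls has error at most $\eta MD^{1+\rho}$, for every $f$ and every admissible $(D,\rho,M)$ with $r_0\le D\le\Lambda r_0$.

\begin{corollary}
For $\rho\in[0,1]$, $0<\eta\le1/200$ and $\Lambda\ge4$,
\[
N_\rho(\eta,\Lambda)=\Theta\bigl(\eta^{-\frac2{1+3\rho}}+\log\log\Lambda\bigr),
\]
with constants depending at most on $\rho$. Algorithm~\ref{algMain} attains this order without being given $\rho$, $\eta$ or $\Lambda$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thmMain}. Theorem~\ref{thmLower} gives $N_\rho+1>\frac18\log_2\log_2\Lambda$. For the remaining term we use the classical lower bound \cite{NY,NN} (see also \cite{GN}). It states that for all $M,R>0$ and every deterministic method making $N$ calls, there is, in sufficiently high dimension, a convex $f$ that satisfies the inequality in \eqref{holder} everywhere, has $D^*\le R$, and forces an error of at least $c_\rho MR^{1+\rho}N^{-(1+3\rho)/2}$. Here $c_\rho>0$ depends only on $\rho$. Apply it with $D=R=r_0$.
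\end{proof}

\section{Concluding remarks}

We have determined how long an unconstrained first-order method must run before it can have the guarantee of a method that knows the radius. The delay is doubly logarithmic in the ratio between the radius and its guess. After that, a single bundle-level method is optimal up to an absolute constant at every call and for every degree of H\"older smoothness. Together with the lower bound of \cite{CH24}, this shows that the multiplicative price of an unknown distance is caused by noise in the oracle.

Two questions remain. Procedure~\ref{procR} is far more elaborate than the EAPL method, and it would be useful to obtain the same delay with moderate constants. Also, our analysis uses Euclidean projections in both procedures, and we do not know how far the result extends to general prox-functions.

\end{document}
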